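\documentclass[12pt,leqno,fleqn]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1.5in, bottom=1.5in, left=1.25in, right=1.25in]{geometry}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\title[A short proof of Karagulyan's inequality]{A short proof of Karagulyan's inequality for multiplicative type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E15, 42A55, 42C05}
\keywords{multiplicative system, Riesz product, convex comparison, limited independence, Rademacher random variables}

\begin{document}

\begin{abstract}
Karagulyan's inequality compares the expectation of a nonnegative convex function of a sum of bounded random variables with the same expectation for suitable two-valued, mean zero, $l$-wise independent variables. We prove it in full, with the same constant, by applying Jensen's inequality to a Riesz product and bounding the terms of degree at most $l$. The law of the two-valued variables is given by an explicit formula.
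\end{abstract}

\maketitle

\section{Introduction}

Bounded random variables $\phi_1,\ldots,\phi_n$ form a \emph{multiplicative system} if all the products
\[
\phi_S=\prod_{k\in S}\phi_k,\qquad \varnothing\ne S\subset\{1,\ldots,n\},
\]
have mean zero. The notion is due to Alexits \cite{Alex}. It covers bounded martingale differences as well as sufficiently lacunary trigonometric sequences (see \cite{Zyg}, chap.~5).

Karagulyan \cite{Kar1} obtained a comparison theorem in which the means $\E[\phi_S]$ need not vanish, and only those with $|S|\le l$ enter the constant. Suppose that
\begin{equation}\label{bounds}
A_k\le\phi_k\le B_k,\qquad A_k<0<B_k,\qquad k=1,\ldots,n,
\end{equation}
and put $C_k=\min\{-A_k,B_k\}$. For an integer $1\le l\le n$, the \emph{multiplicative error} of order $l$ of the system $\phi=(\phi_1,\ldots,\phi_n)$ is
\begin{equation}\label{mu}
\mu=\sum_{1\le|S|\le l}\frac{|\E[\phi_S]|}{\prod_{k\in S}C_k}.
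\end{equation}
Random variables are called \emph{$l$-wise independent} if any $l$ of them are independent. In \cite{Kar1} this property is called $\mathfrak M_l$-independence, and $\mu$ is denoted by $\mu(\phi,\mathfrak M_l)$. Our purpose is to give a short proof of the main theorem of that paper.

\begin{theorem}[Karagulyan]\label{T1}
Let $\phi$ satisfy \eqref{bounds} and let $1\le l\le n$. There exist $l$-wise independent mean zero random variables $\xi_k\in\{A_k,B_k\}$, $k=1,\ldots,n$, such that
\begin{equation}\label{main}
\E\left[\Phi\left(\sum_{k=1}^na_k\phi_k\right)\right]\le(1+\mu)\,\E\left[\Phi\left(\sum_{k=1}^na_k\xi_k\right)\right]
\end{equation}
for every convex $\Phi:\R\to[0,\infty)$ and all real $a_1,\ldots,a_n$.
\end{theorem}

For $l<n$ the joint law of the $\xi_k$ has to be chosen according to $\phi$, as it is in \cite{Kar1} (see Remark \ref{R1}). For $l=n$ there is only one admissible law. In \cite{Kar1} this case is used to extend the sharp Khintchine inequality ($p>2$) and the Azuma--Hoeffding inequality to bounded multiplicative systems. It includes the following statement, which is also contained in an earlier theorem of Jakubowski and Kwapie\'n \cite{JK} (see \cite{Ast}, Theorem~2.6).

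\begin{corollary}\label{C1}
If $\phi$ is multiplicative, $|\phi_k|\le1$, and $r_1,\ldots,r_n$ are independent Rademacher variables, then
\[
\E\left[\Phi\left(\sum_{k=1}^na_k\phi_k\right)\right]\le\E\left[\Phi\left(\sum_{k=1}^na_kr_k\right)\right]
\]
for every convex $\Phi:\R\to[0,\infty)$ and all real $a_1,\ldots,a_n$.
\end{corollary}

In \cite{Kar2} Karagulyan extended Theorem \ref{T1} to nonnegative separately convex functions of $n$ variables. Our argument gives this extension as well, and allows $1+\mu$ to be replaced by
\begin{equation}\label{kappa}
\kappa=\max_{t_k\in\{-1/A_k,\,-1/B_k\}}\Bigg(1+\sum_{1\le|S|\le l}\E[\phi_S]\prod_{k\in S}t_k\Bigg)\le1+\mu.
\end{equation}

\begin{theorem}\label{T2}
Let $\phi$ satisfy \eqref{bounds} and let $1\le l\le n$. There exist $l$-wise independent mean zero random variables $\xi_k\in\{A_k,B_k\}$, $k=1,\ldots,n$, such that
\[
\E[G(\phi_1,\ldots,\phi_n)]\le\kappa\,\E[G(\xi_1,\ldots,\xi_n)]
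\]
for every Borel function $G:\R^n\to[0,\infty)$ that is convex in each variable separately.
\end{theorem}

The proof of Theorem \ref{T1} in \cite{Kar1} rests on five lemmas and a compactness argument. The system is realized on $[0,1)$ and continued to $[0,1+\mu)$, with a separate construction cancelling each moment in \eqref{mu}. It is then approximated by step functions, and these are made two-valued one at a time. Finally, an independence criterion is applied and a convergent subsequence is extracted. The only other proof of the full theorem known to us, in \cite{Kar2}, follows the same route.

We work instead with a single function on the vertices of the box $\prod_k[A_k,B_k]$, the expectation of a Riesz product. Its terms of degrees $1,\ldots,l$ add up to at most $\mu$. Replacing them by the constant $\mu$ can therefore only increase the function, and the result, divided by $1+\mu$, is the density of the required law. This one replacement yields positivity, $l$-wise independence and inequality \eqref{main}.

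Both ingredients have a history. Riesz products are classical (\cite{Zyg}, chap.~5), and to our knowledge their use for the convex comparison of multiplicative systems goes back to Jakubowski and Kwapie\'n \cite{JK}. Lemma \ref{L1} below is a form of the Edmundson--Madansky inequality \cite{Mad}, which Frauendorfer \cite{Fra} extended to dependent variables. Alon, Goldreich and Mansour \cite{AGM} corrected almost $l$-wise independent bits to exactly $l$-wise independent ones by mixing. The idea of deleting the low-degree Fourier terms and restoring positivity with the help of the uniform measure appears in Alon et al.\ \cite{AAKMRX}. See \cite{RX} for non-uniform product measures and \cite{OZ} for further results. These four papers estimate distances in total variation. The contribution of this note is the observation that the deletion, applied to the averaged Riesz product, gives a pointwise majorant of total mass exactly $1+\mu$, and so proves Theorem \ref{T1} directly. None of the cited results is used in the proofs.

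Section \ref{S2} contains the one lemma we need, and the theorems are proved in Section \ref{S3}.

\section{Preliminary lemma}\label{S2}

Let $\pi_k$ be the mean zero probability measure on $\{A_k,B_k\}$. It gives the masses $B_k/(B_k-A_k)$ and $-A_k/(B_k-A_k)$ to $A_k$ and $B_k$ respectively, so its variance is $\sigma_k^2=-A_kB_k$. Equip the finite set $V=\prod_k\{A_k,B_k\}$ with the measure $\pi=\pi_1\times\cdots\times\pi_n$, and define the Riesz product
\[
R(x,v)=\prod_{k=1}^n\left(1+\frac{x_kv_k}{\sigma_k^2}\right),\qquad x\in\R^n,\ v\in V.
\]

\begin{lemma}\label{L1}
If $A_k\le x_k\le B_k$ for all $k$, then $R(x,\cdot)\ge0$, and every convex function $G:\R^n\to\R$ satisfies
\begin{equation}\label{jensen}
G(x)\le\int_VG(v)R(x,v)\,d\pi(v).
\end{equation}
\end{lemma}

\begin{proof}
Each factor of $R$ is nonnegative, because $x_kv_k\ge A_kB_k=-\sigma_k^2$. Since $\pi_k$ has mean $0$ and variance $\sigma_k^2$,
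\[
\int\left(1+\frac{x_kv_k}{\sigma_k^2}\right)d\pi_k(v_k)=1,\qquad
\int v_k\left(1+\frac{x_kv_k}{\sigma_k^2}\right)d\pi_k(v_k)=x_k.
\]
Thus $R(x,\cdot)\,d\pi$ is a product probability measure with mean $x$, and \eqref{jensen} is Jensen's inequality.
\end{proof}

\section{Proof of Theorems}\label{S3}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $w_S(v)=\prod_{k\in S}(v_k/\sigma_k^2)$. Multiplying out the Riesz product gives
\begin{equation}\label{expand}
\E[R(\phi,v)]=1+\sum_{S\ne\varnothing}\E[\phi_S]\,w_S(v),\qquad v\in V.
\end{equation}
The number $v_k/\sigma_k^2$ equals $-1/A_k$ or $-1/B_k$, so its modulus is at most $1/C_k$. Hence the terms with $1\le|S|\le l$ add up to at most $\mu$, and
\begin{equation}\label{major}
0\le\E[R(\phi,v)]\le D(v):=1+\mu+\sum_{|S|>l}\E[\phi_S]\,w_S(v).
\end{equation}

Let $h:V\to\R$ depend on at most $l$ coordinates. Any set $S$ with $|S|>l$ contains an index $k$ such that $h$ does not depend on $v_k$. Integrating first in $v_k$, we get $\int_Vhw_S\,d\pi=0$. Therefore
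\[
\int_VhD\,d\pi=(1+\mu)\int_Vh\,d\pi.
\]
This shows that $(1+\mu)^{-1}D\,d\pi$ is a probability measure (take $h=1$) under which any $l$ coordinates have the same joint law as under $\pi$. Let $\xi=(\xi_1,\ldots,\xi_n)$ be distributed according to this measure. Then the $\xi_k$ are $\{A_k,B_k\}$-valued, mean zero and $l$-wise independent.

Now apply \eqref{jensen} to $G(x)=\Phi(\sum_ka_kx_k)$ at $x=\phi$ and take expectations. Since $G\ge0$, inequality \eqref{major} gives
\[
\E[G(\phi)]\le\int_VG(v)\,\E[R(\phi,v)]\,d\pi(v)\le\int_VGD\,d\pi=(1+\mu)\,\E[G(\xi)],
\]
which is \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
As $R(x,\cdot)\,d\pi$ is a product measure, Jensen's inequality can be applied in one variable at a time, so \eqref{jensen} holds for separately convex $G$. The number $\kappa$ is the maximum over $V$ of the part of \eqref{expand} of degree at most $l$. That part has integral $1$, so $\kappa\ge1$. The preceding proof now applies with $\kappa$ in place of $1+\mu$.
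\end{proof}

\begin{remark}\label{R1}
For $l<n$, inequality \eqref{main} cannot be asserted for every $l$-wise independent mean zero system with values in $V$. Take $n=2$, $l=1$, $B_k=-A_k=1$ and $\phi=(r,r)$, where $r$ is a Rademacher variable. Then $\mu=0$, and \eqref{main} fails for $\xi=(r,-r)$, $\Phi(t)=t^2$ and $a_1=a_2=1$.
\end{remark}

\begin{remark}\label{R2}
For $l=n$ and $B_k=-A_k=1$, the factor $1+\mu$ cannot be replaced by a smaller function of $\mu$. Let $\phi$ equal $(1,\ldots,1)$ with probability $\theta\in[0,1]$, and otherwise be drawn uniformly from $\{-1,1\}^n$. Then $\mu=\theta(2^n-1)$, which runs through all possible values of the error. For $a_k=1$ and $\Phi(t)=\max\{t-n+1,0\}$, both sides of \eqref{main} equal $\theta+(1-\theta)2^{-n}=(1+\mu)2^{-n}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Alex}
G.~Alexits, \emph{Convergence problems of orthogonal series}, Pergamon Press, New York--Oxford--Paris, 1961.

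\bibitem{AAKMRX}
N.~Alon, A.~Andoni, T.~Kaufman, K.~Matulef, R.~Rubinfeld and N.~Xie, \emph{Testing $k$-wise and almost $k$-wise independence}, Proc. 39th ACM Symposium on Theory of Computing (2007), 496--505.

\bibitem{AGM}
N.~Alon, O.~Goldreich and Y.~Mansour, \emph{Almost $k$-wise independence versus $k$-wise independence}, Inform. Process. Lett. \textbf{88} (2003), 107--110.

\bibitem{Ast}
S.~V.~Astashkin, \emph{Selection of subsystems of random variables equivalent in distribution to the Rademacher system}, arXiv:math/0008053.

\bibitem{Fra}
K.~Frauendorfer, \emph{Solving SLP recourse problems with arbitrary multivariate distributions---the dependent case}, Math. Oper. Res. \textbf{13} (1988), 377--394.

\bibitem{JK}
J.~Jakubowski and S.~Kwapie\'n, \emph{On multiplicative systems of functions}, Bull. Acad. Polon. Sci. S\'er. Sci. Math. \textbf{27} (1979), 689--694.

\bibitem{Kar1}
G.~A.~Karagulyan, \emph{Probability inequalities for multiplicative sequences of random variables}, Proc. Amer. Math. Soc. \textbf{149} (2021), 3725--3737; arXiv:2001.01070.

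\bibitem{Kar2}
G.~A.~Karagulyan, \emph{Sharp inequalities involving multiplicative chaos sums}, arXiv:2212.05431.

\bibitem{Mad}
A.~Madansky, \emph{Bounds on the expectation of a convex function of a multivariate random variable}, Ann. Math. Statist. \textbf{30} (1959), 743--746.

\bibitem{OZ}
R.~O'Donnell and Y.~Zhao, \emph{On closeness to $k$-wise uniformity}, arXiv:1806.03569.

\bibitem{RX}
R.~Rubinfeld and N.~Xie, \emph{Robust characterizations of $k$-wise independence over product spaces and related testing results}, Random Structures Algorithms \textbf{43} (2013), 265--312.

\bibitem{Zyg}
A.~Zygmund, \emph{Trigonometric series}, 2nd ed., Vol.~1, Cambridge University Press, New York, 1959.

\end{thebibliography}

\end{document}
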